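# Monotone Selections of Approximate Equilibria in Nonatomic Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium loads in a nonatomic congestion game may fall when demand grows. We ask how much regret the players must tolerate for the loads to be monotone. Let the costs be polynomials of degree at most $p$ with nonnegative coefficients. In every acyclic network with one origin-destination pair, we construct loads that are nondecreasing in the demand and at which no player pays more than $4(p+2)$ times the cost of a shortest path. This factor is independent of the network, and optimal up to a factor $O(\log p)$. No network-independent bound exists if cycles are allowed and routes are simple paths, or if there are two origin-destination pairs. When regret is averaged over the players, the optimal worst-case factor over all single-commodity congestion games is $(1+o(1))\,p/\ln p$ as $p\to\infty$. With $k$ commodities and $p$ fixed, it is $\Theta(k^p)$.

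## 1. Introduction

More traffic does not always mean more traffic on every road. In the network of Braess (1968), the central edge is used when demand is low and abandoned when it is high. In the network of Fisk (1979), extra demand between one origin-destination (OD) pair drives the travelers of another pair off an edge. A road built for today's equilibrium may therefore be empty in tomorrow's.

Cominetti, Dose, and Scarsini (2023) say that a game has a *monotonic equilibrium selection* (MES) if its equilibrium loads can be chosen nondecreasing in every demand. They prove that singleton games have one, as do their series and parallel compositions. Outside such classes the property is fragile: a single Wheatstone subnetwork can destroy it.

Travelers, however, need not use exactly optimal routes. This suggests a quantitative question, which to our knowledge has not been studied. *Does every game have a monotone selection of approximate equilibria, with an error that does not depend on the size of the game?*

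The answer separates the two classical paradoxes. In acyclic networks with one OD pair and polynomial costs, non-monotonicity can always be removed at a regret that depends only on the degree. In Fisk's network, no bound on individual regret is large enough.

### 1.1. Our Results

In an $\alpha$-equilibrium, every player pays at most $\alpha$ times the cost of a best response. In an average $\alpha$-equilibrium, this is required only of the total cost. The table gives the smallest $\alpha$ for which a monotone selection can be guaranteed, when costs are polynomials of degree at most $p$ with nonnegative coefficients.

| Class of games | Every player | On average |
|---|---|---|
| Acyclic networks, one OD pair | between $(1-o(1))\,p/\ln p$ and $4(p+2)$ | $(1+o(1))\,p/\ln p$ |
| All games with one commodity | unbounded, already for $p=1$ | $(1+o(1))\,p/\ln p$ |
| All games with $k\ge2$ commodities | no finite factor, already for $p=1$ | $\Theta(k^p)$ for fixed $p$ |

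The main result is the bound $4(p+2)$ of Theorem 7, which holds for all costs of elasticity at most $p$. It cannot be obtained by leaving players on their routes (Example 4). Its proof rests on a splicing lemma: routes that have become too expensive can be cut and joined to the routes of newcomers, without changing any load. Proposition 10 and Example 3 show that the bound fails with cycles and with a second OD pair.

Theorems 12 and 14 determine the average factor for one commodity, including its leading constant. It is asymptotically equal to the price of anarchy for the same costs. Theorem 15 treats several commodities. A logarithmic gap remains in the first entry of the table, and we do not close it.

### 1.2. Related Work

Earlier results on monotonicity concern exact equilibria and restrict the structure of the game. For series-parallel networks with one OD pair, see Cominetti, Dose, and Scarsini (2019) and Klimm and Warode (2022). Milchtaich (2006) identified the same topology as the one that excludes Braess's paradox. Fujishige et al. (2017) proved monotonicity of the resource costs in matroid games. Recently, Chen, Wang, and Yu (2026) characterized the fixed strategy systems that are immune to the strong Braess paradox. Our guarantees are approximate, but apply to structures that these results exclude.

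The efficiency of approximate equilibria at a given demand was studied by Roughgarden and Tardos (2002), Christodoulou, Koutsoupias, and Spirakis (2011), and Cheng and Jiang (2026). Our average notion is the relative gap used in traffic assignment (Boyce, Ralevic-Dekic, and Bar-Gera, 2004). Correa, Schulz, and Stier-Moses (2007) studied flows whose longest used path is short, a property that depends on the path decomposition. Bounded elasticity appears in Fischer, Räcke, and Vöcking (2010).

The closest constructions add flow in irrevocable stages. These include incremental assignment (Sheffi, 1985) and the online routing models of Harks and Végh (2007) and Harks, Heinz, and Pfetsch (2009). The latter two papers compare the resulting total cost with the optimum. We use such stages too, and the elementary bound $p+1$ in Theorem 12 is the usual estimate for them. What we add is the splicing lemma, the rule for opening strategies early that yields $p/\ln p$, and the lower bounds.

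We also borrow doubling from online algorithms (Chrobak and Kenyon-Mathieu, 2006) and systematic sampling from Madow (1949). Our ladder is a variant of the Braess graphs of Roughgarden (2006). The lower bound in Theorem 15 is in the spirit of those for oblivious routing (Azar et al., 2004) and cross-monotonic cost sharing (Immorlica, Mahdian, and Mirrokni, 2008).

### 1.3. Organization of the paper

Section 2 introduces the model and three examples. Section 3 deals with individual regret in networks. Section 4 deals with average regret for one commodity, and Section 5 with several commodities. Section 6 lists open problems. Appendix A proves two routine lemmas, and Appendix B collects the notation.

## 2. Congestion Games and Approximate Equilibria

A *congestion game structure* $\mathcal G$ consists of:

- a finite set $\mathcal R$ of resources, with continuous nondecreasing costs $c_r:\mathbb R_+\to\mathbb R_+$;
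- a finite set $\mathcal H$ of commodities, each with a nonempty family $\mathcal S^h$ of nonempty subsets of $\mathcal R$, its strategies.

A flow $f=(f^h_s)\ge0$ is *feasible* for the demand vector $\mu$ if $\sum_{s\in\mathcal S^h}f^h_s=\mu^h$ for all $h$. It *induces* the loads $x_r=\sum_h\sum_{s\ni r}f^h_s$. We write

$$c_s(x)=\sum_{r\in s}c_r(x_r),\qquad \lambda^h(x)=\min_{s\in\mathcal S^h}c_s(x),\qquad \mathsf{SC}(x)=\sum_r x_rc_r(x_r).$$

With one commodity we drop the index $h$. In a *routing game*, the resources are the edges of a directed multigraph and the commodities are OD pairs. The strategies of a commodity are all the simple paths from its origin to its destination.

**Definition 1.** Let $\alpha\ge1$. A feasible flow $f$ with loads $x$ is an *$\alpha$-equilibrium* if

$$c_s(x)\le\alpha\lambda^h(x)\qquad\text{whenever } f^h_s>0.$$

It is an *average $\alpha$-equilibrium* if $\mathsf{SC}(x)\le\alpha\sum_h\mu^h\lambda^h(x)$. An *(average) $\alpha$-MES* is a map $\mu\mapsto x(\mu)$, nondecreasing in every demand, such that each $x(\mu)$ is induced by an (average) $\alpha$-equilibrium for $\mu$.

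Since $\mathsf{SC}(x)=\sum_{h,s}f^h_sc_s(x)$, every $\alpha$-MES is an average $\alpha$-MES. For $\alpha=1$, both notions reduce to an MES.

A cost has *degree $p$* if it is a polynomial of degree at most $p$ with nonnegative coefficients. It has *elasticity at most $p$* if $c(tx)\le t^pc(x)$ for all $t\ge1$ and $x\ge0$. The first property implies the second, and we always assume $p\ge1$. Elasticity at most $p$ gives

$$x\,\big(c(x+y)-c(x)\big)\le p\,y\,c(x+y)\qquad\text{for all }x,y\ge0.\tag{2.1}$$

Indeed, for $x>0$, Bernoulli's inequality yields $c(x)\ge\big(\frac{x}{x+y}\big)^pc(x+y)\ge\big(1-\frac{py}{x+y}\big)c(x+y)$.

**Example 2 (Wheatstone network).** Let the edges $(O,v_1)$ and $(v_2,D)$ cost $x$, let $(O,v_2)$ and $(v_1,D)$ cost $1$, and let $(v_1,v_2)$ cost $0$. The equilibrium load on $(v_1,v_2)$ decreases for $\mu\in[1,2]$.

Instead, keep $\min\{\mu,1\}$ on the path $Ov_1v_2D$ and split the rest equally between the other two paths. For $\mu\le1$ this is an equilibrium. For $\mu\ge1$ the path costs are $\mu+1$ and $(\mu+3)/2$. Thus we have a $2$-MES.

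**Example 3 (Fisk's triangle).** Let $(O,D_1)$ cost $x$, let $(D_1,D_2)$ cost $0$, and let $(O,D_2)$ cost $1$. Give both OD pairs $(O,D_1)$ and $(O,D_2)$ demand $t$, and consider an $\alpha$-equilibrium.

If $0<t<1/(2\alpha)$, the path $OD_1D_2$ costs less than $1/\alpha$. The direct edge to $D_2$ is then unused, so $(D_1,D_2)$ has positive load. If $t>\alpha$, the same path costs more than $\alpha$, so $(D_1,D_2)$ has load zero. Hence there is no $\alpha$-MES for any finite $\alpha$, even when the two demands grow proportionally.

**Example 4 (Ladders).** The *ladder* with parameters $N$, $p$, and $\beta_1,\dots,\beta_{N-1}>0$ has vertices $u_1,v_1,\dots,u_N,v_N$, with $O=u_1$ and $D=v_N$. Its edges are:

- the *bottlenecks* $(u_i,v_i)$, of cost $x^p$, for $i\le N$;
- the *connectors* $(v_i,u_{i+1})$, of cost $0$, for $i<N$;
- the *entrances* $(O,u_{i+1})$ and *exits* $(v_i,D)$, of cost $\beta_i$, for $i<N$.

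The ladder is acyclic, and its paths correspond to the nonempty intervals of bottlenecks. The *full path* uses all the bottlenecks. It is the only path without an entrance or an exit.

Take $p=1$, $\beta_i=1$, and $\alpha<N$. For $\mu<1/(\alpha N)$, an $\alpha$-equilibrium uses only the full path. At any demand, some bottleneck has load at least $\mu/N$, so $\lambda(x)\ge\mu/(\alpha N)$. Moreover, every bottleneck costs at least $\lambda(x)-2$. For large $\mu$ the full path therefore costs more than $\alpha\lambda(x)$ and is unused. So the path flows of $\alpha$-equilibria cannot be monotone. Only the loads can.

Our constructions for one commodity proceed in stages. Given flows $g^1,g^2,\dots$ with loads $y^1,y^2,\dots$, put $x^0=0$ and $x^j=x^{j-1}+y^j$. Let $\mu_j$ be the total value of $g^1,\dots,g^j$, with $\mu_0=0$. If $\lambda(x^j)\to\infty$, then $\mu_j\to\infty$. In that case the *staged selection*

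$$x(\mu)=x^{j-1}+ty^j\quad\text{for }\mu=\mu_{j-1}+t(\mu_j-\mu_{j-1}),\quad t\in[0,1],$$

is defined for all demands. Its coordinates are nondecreasing and $1$-Lipschitz. The following lemmas are proved in Appendix A.

**Lemma 5.** *Let $F_s:\mathbb R_+^{\mathcal S}\to\mathbb R$, for $s\in\mathcal S$, be continuous. Suppose that for some $K>0$ we have $F_s(g)>0$ whenever $g_s\ge K$. Then there is $g\ge0$ such that $F_s(g)\ge0$ for all $s$, with equality if $g_s>0$.*

Let $\mathcal G^\varepsilon$ denote $\mathcal G$ with the costs $c_r(x)+\varepsilon(1+x)$. This perturbation preserves degree $p$ and elasticity at most $p$.

**Lemma 6.** *Let $\mathcal G$ have one commodity. Suppose that for each $\varepsilon\in(0,1]$ the structure $\mathcal G^\varepsilon$ has an $\alpha_\varepsilon$-MES with $1$-Lipschitz coordinates, and that $\alpha_\varepsilon\to\alpha$ as $\varepsilon\to0$. Then $\mathcal G$ has an $\alpha$-MES. The same holds for average selections.*

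## 3. Monotonicity in Acyclic Networks

**Theorem 7.** *Every routing game on an acyclic network with one OD pair and costs of elasticity at most $p$ has a $4(p+2)$-MES.*

New traffic can make an old path arbitrarily expensive, because the path may meet different newcomers on each of its many edges. By (2.1), however, an edge becomes much more expensive only if it carries a substantial amount of new traffic. This traffic provides a cheap way into the edge and out of it.

**Lemma 8 (Splicing).** *In the setting of Theorem 7, let $f$ and $g$ be flows with loads $x$ and $y$, and put $z=x+y$. Let $A\ge0$ and $B>0$ be such that*

$$c_s(x)\le A\ \text{ if }f_s>0,\qquad c_s(z)\le B\ \text{ if }g_s>0.$$

*Then $z$ is induced by a flow of the same value as $f+g$, all of whose used paths satisfy $c_s(z)\le A+(p+2)B$.*

*Proof.* Put $\delta_e=c_e(z_e)-c_e(x_e)\ge0$ and $T=pB$.

*Marking.* Fix a path $s$ with $f_s>0$. Starting at $0$, lay out consecutive half-open intervals of lengths $\delta_e$, one for each edge of $s$, in the order of the path. Draw $U$ uniformly from $[0,T)$, and mark the edges whose intervals meet $U+T\mathbb Z$. Then:

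- each edge $e\in s$ is marked with probability at most $\delta_e/T$;
- the sum of $\delta_e$ over any run of consecutive unmarked edges is at most $T$.

Let $m_e=\sum_{s\ni e}f_s\,\mathsf P(e\text{ is marked on }s)$. By (2.1),

$$m_e\le\frac{x_e\delta_e}{T}\le\frac{y_e\,c_e(z_e)}{B}.\tag{3.1}$$

In particular, only edges with $y_e>0$ can be marked.

*Partners.* For each marked edge $e$ of $s$, independently choose a *partner* path $\sigma\ni e$, with probability $g_\sigma/y_e$. Split the mass $f_s$ among the finitely many outcomes of marks and partners, in proportion to their probabilities. Each portion claims an equal mass from each of its partners, counted with multiplicity. By (3.1), the total mass claimed from a path $\sigma$ with $g_\sigma>0$ is

$$\sum_{e\in\sigma}m_e\frac{g_\sigma}{y_e}\le g_\sigma\frac{c_\sigma(z)}{B}\le g_\sigma .$$

Thus all claims can be met from $g$.

*Splicing.* Consider a portion of $s$ with marked edges $e_1,\dots,e_n$, in this order, and partners $\sigma_1,\dots,\sigma_n$. Write

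$$s=s_0\,e_1\,s_1\cdots e_n\,s_n,\qquad \sigma_i=\sigma_i^-\,e_i\,\sigma_i^+ ,$$

where the subpaths may be empty. If $n\ge1$, replace these $n+1$ paths by the $n+1$ walks

$$s_0\,e_1\sigma_1^+,\qquad \sigma_i^-e_i\;s_i\;e_{i+1}\sigma_{i+1}^+\quad(1\le i<n),\qquad \sigma_n^-e_n\,s_n .$$

They all lead from $O$ to $D$, and they are simple because the network is acyclic. Each $e_i$ is listed twice both before and after the replacement, and each subpath once. Hence the loads and the value of the flow do not change.

Each resulting path consists of one run $s_i$ and at most two subpaths of partners. Its cost at $z$ is at most

$$2B+\sum_{e\in s_i}\big(c_e(x_e)+\delta_e\big)\le2B+A+T .$$

Portions with $n=0$ stay on $s$ and cost at most $A+T$. The unclaimed part of $g$ stays on its paths and costs at most $B$. ∎

*Proof of Theorem 7.* By Lemma 6, it suffices to find a staged selection for $\mathcal G^\varepsilon$, whose costs we denote again by $c$. Put $\theta_0=\lambda(0)>0$ and $\theta_j=2^j\theta_0$.

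Given $x^{j-1}$, apply Lemma 5 to $F_s(g)=c_s(x^{j-1}+y)-\theta_j$, where $y$ is the load of $g$. The hypothesis holds because $F_s(g)\ge\varepsilon g_s-\theta_j$. We obtain a flow $g^j$ such that

$$\lambda(x^j)\ge\theta_j,\qquad c_s(x^j)=\theta_j\ \text{ if }g^j_s>0 .$$

This defines a staged selection.

We claim that for $j\ge1$ and $t\in[0,1]$, the load $z=x^{j-1}+ty^j$ is induced by a feasible flow whose used paths cost at most $2(p+2)\theta_j$. By induction, $x^{j-1}$ is induced by a flow $f$ whose used paths cost at most

$$A=2(p+2)\theta_{j-1}=(p+2)\theta_j .$$

For $j=1$ this is vacuous. The paths used by $tg^j$ cost at most $B=\theta_j$ at $z$, since $z\le x^j$. Lemma 8, applied to $f$ and $tg^j$, proves the claim.

Finally, $\lambda(z)\ge\lambda(x^{j-1})\ge\theta_j/2$. The flow in the claim is therefore a $4(p+2)$-equilibrium. ∎

**Remark 9.** For affine costs the theorem gives a $12$-MES, and for quartic costs a $24$-MES. Some restriction on the costs is necessary: by Theorem 14 below, the best factor tends to infinity with $p$.

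Acyclicity was used only to ensure that the spliced walks are simple. It is nevertheless essential.

**Proposition 10.** *For every $n\ge1$ there is a routing game with $2n+2$ vertices, one OD pair, and affine costs, which has no $\alpha$-MES with $\alpha<n+1$.*

*Proof.* Take the path

$$Z:\quad O=u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_n,\ v_n,\ v_0,\ D .$$

The $n+1$ edges $(u_1,v_1),\dots,(u_n,v_n),(v_0,D)$ are bottlenecks of cost $x$. The other edges of $Z$ cost $0$. Add the following edges of cost $1$:

$$(O,v_0),\qquad (v_0,u_i)\ \ (2\le i\le n),\qquad (v_i,D)\ \ (1\le i\le n).$$

A simple path through $(v_n,v_0)$ cannot visit $v_0$ earlier. It must therefore follow $Z$ up to $v_0$, and then go to $D$. So $Z$ is the only strategy containing this edge. It is also the only strategy without an edge of cost $1$.

Consider an $\alpha$-MES. For $0<\mu<1/(\alpha(n+1))$, only $Z$ can be used. By monotonicity, $(v_n,v_0)$ has positive load at all larger demands, so $Z$ is always used.

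Write $\lambda=\lambda(x(\mu))$. Every bottleneck lies on a path with no other bottleneck and at most three edges of cost $1$. Hence it costs at least $\lambda-3$, and

$$(n+1)(\lambda-3)\le c_Z(x(\mu))\le\alpha\lambda .$$

Every path contains a bottleneck, so some bottleneck has load at least $\mu/(n+1)$. This gives $\alpha\lambda\ge\mu/(n+1)$. Letting $\mu\to\infty$ yields $\alpha\ge n+1$. ∎

**Remark 11.** Cominetti, Dose, and Scarsini (2023, Section 5) represent every congestion game on a series-parallel network with restricted sets of paths. The resources correspond to edges with the same loads. Proposition 10 therefore also shows that Theorem 7 fails when some paths are forbidden.

Unlike in Example 3, a finite factor always exists for one commodity: if all strategies have at most $d$ resources, there is a $d$-MES. To see this, use the stages of Theorem 7 with $\theta_j=e^{j\varepsilon}\theta_0$, and do not splice. During stage $j$, each loaded resource costs at most $\theta_j$, as one sees from the last stage that increased its load. Each used strategy thus costs at most $de^\varepsilon\lambda(x)$, and Lemma 6 applies.

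## 4. Average Regret with One Commodity

For average regret, no assumption on the strategies is needed.

**Theorem 12.** *Let $\mathcal G$ have one commodity and costs of degree $p$. Then $\mathcal G$ has an average $(p+1)$-MES. Moreover, for every integer $q\ge1$ and every $M>0$, it has an average $\alpha$-MES with*

$$\alpha=\frac pq+\frac pM+(q+1)e^M .$$

*In particular, one can take $\alpha=(1+o(1))\,p/\ln p$ as $p\to\infty$, uniformly in $\mathcal G$.*

The factor $p+1$ comes from the terms of high degree, through which a newcomer imposes a large cost on earlier players. To reduce it, we open a strategy well before it becomes a best response, provided its high-degree cost is small. We then raise the permitted high-degree cost slowly.

*Proof.* We work in $\mathcal G^\varepsilon$, with $\varepsilon\in(0,1]$. Write $c_r=a_r+b_r$, where

$$a_r(x)=\sum_{q<i\le p}\gamma_{r,i}\,x^i$$

and $b_r$ collects the terms of degree at most $q$. In particular, $b_r(x)\ge\varepsilon(1+x)$. Let $a_s$ and $b_s$ be the corresponding sums over $r\in s$. Put

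$$\psi(t)=1-\frac{\max\{\ln t,0\}}{M},\qquad \theta_0=e^{-M}\min_sb_s(0),\qquad \theta_j=e^{j\varepsilon}\theta_0 .$$

*The stages.* We maintain

$$\frac{a_s(x^j)}{\theta_j}\ge\psi\!\left(\frac{b_s(x^j)}{\theta_j}\right)\quad\text{for all }s,\qquad\text{with equality if }j\ge1\text{ and }g^j_s>0.\tag{4.1}$$

For $j=0$, the right-hand side is nonpositive. For $j\ge1$, apply Lemma 5 to the difference of the two sides, viewed as a function of $g^j$. This difference is positive when $g^j_s$ is large, because then $b_s(x^j)>e^M\theta_j$.

By (4.1), either $b_s(x^j)\ge\theta_j$ or $a_s(x^j)\ge\theta_j$. Hence $\lambda(x^j)\ge\theta_j$, and we have a staged selection.

If $g^j_s>0$, equality in (4.1) and $0\le a_s$, $\psi\le1$ give

$$a_s(x^j)\le\theta_j,\qquad b_s(x^j)\le e^M\theta_j.\tag{4.2}$$

For such $s$, put $t=b_s(x^{j-1})/\theta_{j-1}$. Then $b_s(x^j)/\theta_j\ge e^{-\varepsilon}t$. Since $\psi$ is nonincreasing, (4.1) at stages $j$ and $j-1$ gives

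$$\frac{a_s(x^j)}{\theta_j}-\frac{a_s(x^{j-1})}{\theta_{j-1}}\le\psi(e^{-\varepsilon}t)-\psi(t)\le\frac\varepsilon M.\tag{4.3}$$

*Terms of low degree.* By (2.1) with $q$ in place of $p$, and by (4.2), stage $j$ increases $\sum_rx_rb_r(x_r)$ by at most

$$(q+1)\sum_ry^j_r\,b_r(x^j_r)=(q+1)\sum_sg^j_s\,b_s(x^j)\le(q+1)e^M\theta_j(\mu_j-\mu_{j-1}).$$

Summing over the stages, we obtain

$$\sum_rx^j_r\,b_r(x^j_r)\le(q+1)e^M\theta_j\mu_j.\tag{4.4}$$

*Terms of high degree.* For $q<i\le p$, let $\omega_i=(e^{\varepsilon/i}-1)/\varepsilon$. Since $t\le e^t-1\le t/(1-t)$ on $[0,1)$, we have $1/p\le\omega_i\le1/(i-\varepsilon)\le1/q$. Define

$$u^j_{r,i}=\frac{\gamma_{r,i}(x^j_r)^i}{\theta_j},\qquad W_j=\sum_{r,i}\omega_i\,x^j_r\,u^j_{r,i},\qquad \Delta_{r,i}=u^j_{r,i}-u^{j-1}_{r,i}.$$

If $\gamma_{r,i}>0$, then $\Delta_{r,i}$ has the same sign as

$$x^j_r-e^{\varepsilon/i}x^{j-1}_r=y^j_r-\varepsilon\omega_ix^{j-1}_r .$$

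Therefore $\varepsilon\omega_ix_r^{j-1}\Delta_{r,i}\le y^j_r\Delta_{r,i}$, whatever that sign is. It follows that

$$\begin{aligned}
W_j-W_{j-1}&=\sum_{r,i}\omega_i\big(y^j_ru^j_{r,i}+x^{j-1}_r\Delta_{r,i}\big)\\
&\le\frac1q\sum_sg^j_s\,\frac{a_s(x^j)}{\theta_j}+\frac1\varepsilon\sum_sg^j_s\left(\frac{a_s(x^j)}{\theta_j}-\frac{a_s(x^{j-1})}{\theta_{j-1}}\right)\\
&\le\left(\frac1q+\frac1M\right)(\mu_j-\mu_{j-1}),
\end{aligned}$$

where the last step uses (4.2) and (4.3). As $W_0=0$, we get

$$\sum_rx^j_r\,a_r(x^j_r)\le p\,\theta_jW_j\le\left(\frac pq+\frac pM\right)\theta_j\mu_j.\tag{4.5}$$

*Conclusion.* By (4.4) and (4.5), $\mathsf{SC}(x^j)\le\alpha\theta_j\mu_j$. The function $\mathsf{SC}$ is convex, so for $\mu\in[\mu_{j-1},\mu_j]$,

$$\mathsf{SC}(x(\mu))\le\alpha\theta_j\mu\le\alpha e^\varepsilon\mu\,\lambda(x(\mu)).$$

Lemma 6 gives an average $\alpha$-MES of $\mathcal G$.

For the bound $p+1$, take $q=p$ and $M=\varepsilon$. Then $a_r=0$, and (4.4) alone gives the factor $(p+1)e^{2\varepsilon}$ before the limit. For the asymptotic bound, take $q=\lceil\ln^2p\rceil$ and $M=\ln p-4\ln\ln p$, which is positive for large $p$. The first and third terms of $\alpha$ are then $O(p/\ln^2p)$. ∎

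**Remark 13.** The same bounds hold for any number of commodities if the demands stay on a ray $\mu=t\nu$, where $\nu\ge0$ and $\sum_h\nu^h=1$. Indeed, the proofs of Theorem 12 and Lemma 6 remain valid when strategies are nonzero vectors $v_s\in[0,1]^{\mathcal R}$, with loads $\sum_sg_sv_s$ and costs $\sum_rv_{s,r}c_r(x_r)$. Associate the vector $\sum_h\nu^h\mathbf 1_{s^h}$ with each profile $(s^h)_h$. A flow of value $t$ on the profiles then gives a feasible flow for $t\nu$, and the least cost of a profile is $\sum_h\nu^h\lambda^h(x)$.

The leading constant in Theorem 12 is optimal, even for acyclic networks.

**Theorem 14.** *For every sufficiently large integer $p$ there is a ladder with costs of degree $p$ on which every average $\alpha$-MES, and hence every $\alpha$-MES, has $\alpha\ge(1-o(1))\,p/\ln p$.*

*Proof.* Put $\ell=\ln p$, $\kappa=\lceil\ell\rceil$, and $N=\kappa p$. An index $i<N$ is *cheap* if $\kappa$ divides it, and *dear* otherwise. Let $\beta_i=1/(4p)$ for cheap indices and $\beta_i=1$ for dear ones. The cheap indices divide the bottlenecks into $p$ blocks of size $\kappa$.

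Consider an average $\alpha$-MES. We may assume $\alpha\le p/\ell$. Let $x_i$ be the load of bottleneck $i$, and $w_i$ that of connector $i$. Entrance $i$ has load $x_{i+1}-w_i$, so

$$\mu=x_1+\sum_{i<N}(x_{i+1}-w_i).\tag{4.6}$$

For $\mu\le\mu'$, the difference $x(\mu')-x(\mu)$ is a nonnegative flow of value $\mu'-\mu$ in an acyclic network. The selection is therefore continuous. Thus $\lambda=\lambda(x(\mu))$ is continuous and nondecreasing in $\mu$, and it starts at $0$. It is unbounded, because $(\mu/N)^{p+1}\le\mathsf{SC}\le\alpha\mu\lambda$. We examine three successive demands. All constants in the $O(\cdot)$ terms are absolute.

*First demand: $\lambda=p^{-4}$.* The total load on entrances and exits is at most $4p\,\mathsf{SC}\le4\mu/p^2$. Hence the full path carries at least $(1-4/p^2)\mu$. Its cost is at most $N\mu^p$, so $\mu\ge(Np^4)^{-1/p}$. At this demand, and therefore at all larger ones,

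$$w_i\ge1-O(\ell/p)\qquad\text{for all }i.\tag{4.7}$$

*Second demand: $\lambda=1/p$.* Now $\mathsf{SC}\le\mu/\ell$. Let $\bar x=\max_ix_i$. From $\bar x^{p+1}\le\mu/\ell\le N\bar x/\ell$, we get $\bar x\le1+O(\ell/p)$. By (4.7), each of the $p-1$ cheap entrances has load $O(\ell/p)$.

Let $E$ be the total load on dear entrances and exits. Then $E\le\mathsf{SC}\le\mu/\ell$. Equation (4.6) gives $\mu\le O(\ell)+\mu/\ell$. Hence $\mu=O(\ell)$ and $E=O(1)$.

Fix a block $I$. The path that uses exactly these bottlenecks pays at most $1/(2p)$ to enter and leave. Since its cost is at least $1/p$, some $i\in I$ satisfies

$$x_i\ge(2\kappa p)^{-1/p}\ge1-\frac{\ln(2\kappa p)}{p}.$$

Let $j$ be a connector inside $I$. A path that uses bottleneck $i$ but not connector $j$ must use a dear entrance or exit inside $I$. Hence $w_j\ge x_i-E_I$, where $E_I$ is the total load on these edges. Sum over the dear connectors, and use (4.7) for the cheap ones:

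$$\sum_{j<N}(1-w_j)\le\kappa\ln(2\kappa p)+\kappa E+O(\ell)\le(1+o(1))\kappa\ell.\tag{4.8}$$

By monotonicity, the resulting bound persists at larger demands.

*Third demand: $\lambda=\ell$.* The path that uses only bottleneck $i$ costs at most $x_i^p+2$. Thus $x_i\ge\xi:=(\ell-2)^{1/p}\ge1$ for all $i$. Put $X=\sum_i(x_i-\xi)\ge0$. Since $N(\xi-1)=O(\kappa\ln\ell)$, relations (4.6) and (4.8) give

$$\mu=X+N(\xi-1)+1+\sum_{j<N}(1-w_j)\le X+(1+o(1))\kappa\ell .$$

By convexity,

$$\mathsf{SC}\ge\sum_ix_i^{p+1}\ge N\xi^{p+1}+(p+1)\xi^pX\ge(\ell-2)\,p\,(\kappa+X).$$

Consequently,

$$\alpha\ge\frac{\mathsf{SC}}{\mu\ell}\ge\left(1-\frac2\ell\right)\frac{p\,(\kappa+X)}{X+(1+o(1))\kappa\ell}\ge(1-o(1))\frac p\ell .\qquad∎$$

For comparison, the price of anarchy for costs of degree $p$ is $\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}$ (Roughgarden, 2003). This is also asymptotic to $p/\ln p$.

## 5. Beyond One Commodity

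With several commodities, Example 3 rules out any general guarantee for every player. Average guarantees still exist. However, when the demands vary independently, they deteriorate with the number of commodities.

**Theorem 15.**

*(a) Every structure with $k$ commodities and costs of degree $p$ has an average $(p+1)k^p$-MES.*

*(b) For all integers $p\ge1$ and $k\ge4p$, there is an acyclic routing game with $k$ OD pairs, a common destination, and costs $0$ or $x^p$, in which every average $\alpha$-MES has $\alpha\ge(k/(8p))^p$.*

*Proof.* (a) Let $x^h(\mu^h)$ be an average $(p+1)$-MES for commodity $h$ alone, given by Theorem 12. The sum $x=\sum_hx^h$ is nondecreasing in every demand. Apply the power mean inequality to each monomial, and use $\lambda^h(x^h)\le\lambda^h(x)$:

$$\mathsf{SC}(x)\le k^p\sum_h\mathsf{SC}(x^h)\le(p+1)k^p\sum_h\mu^h\lambda^h(x).$$

(b) Put $n=\lfloor k/(2p)\rfloor\ge2$ and $\rho=1+p(n-1)$. Arrange $2\rho\le k$ commodities in $\rho$ rows of two. Any remaining commodities receive a private edge to the destination $D$, and their demands will be zero.

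Create a vertex for each set $r$ of $n$ commodities from distinct rows. Join it to $D$ by an edge of cost $x^p$. Join the origin $O^h$ to each vertex $r\ni h$ by an edge of cost $0$. If there are $N$ such vertices and each commodity belongs to $N'$ of them, then $Nn=2\rho N'$.

Consider an average $\alpha$-MES. Let $\varphi^h_r$ be the load on $(O^h,r)$ when $\mu^h=1$ and all other demands vanish. Raising the other demands cannot decrease these loads, and their sum over $r$ remains $1$. Hence they do not change at all.

Choose a set $\mathcal C$ by picking one commodity from each row, uniformly and independently. Give demand $1$ to the members of $\mathcal C$ and demand $0$ to all others. The edges $(r,D)$ carry a total load $\rho$, so by convexity

$$\mathsf{SC}\ge\rho\left(\frac\rho N\right)^p=\rho\left(\frac n{2N'}\right)^p.\tag{5.1}$$

Fix a commodity $h$. For a set $I$ of $n-1$ rows other than its own, let $m(I)$ be the mean of $\varphi^h_r$ over the sets $r$ formed by $h$ and one commodity from each row of $I$. The mean of $m(I)$ over all such $I$ is $1/N'$. By averaging over partitions, the other rows can be split into groups $I_1,\dots,I_p$ of size $n-1$ with $\frac1p\sum_jm(I_j)\le1/N'$.

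Condition on $h\in\mathcal C$. Let $r_j$ consist of $h$ and the commodities in the rows $I_j$ that are not in $\mathcal C$. The edge $(r_j,D)$ then has load exactly $\varphi^h_{r_j}$. Thus

$$\lambda^h\le\min_j\big(\varphi^h_{r_j}\big)^p\le\prod_{j=1}^p\varphi^h_{r_j}.$$

The sets $r_1,\dots,r_p$ are independent. By the inequality of arithmetic and geometric means,

$$\mathsf E[\lambda^h\mid h\in\mathcal C]\le\prod_{j=1}^pm(I_j)\le(N')^{-p}.$$

Therefore $\mathsf E\sum_{h\in\mathcal C}\lambda^h\le\rho\,(N')^{-p}$. Comparison with (5.1) gives $\alpha\ge(n/2)^p\ge(k/(8p))^p$. ∎

The game in (b) is a singleton game to which we have added edges of cost zero. These edges record how each commodity splits its demand. The loads on the congestible edges alone admit an exact MES, by the singleton theorem of Cominetti, Dose, and Scarsini (2023, Section 3). Requiring the recording edges to be monotone too raises the best average factor from $1$ to order $k^p$.

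## 6. Summary and open problems

Exact monotonicity of equilibrium loads requires special structure, whereas approximate monotonicity is widely available. For costs of bounded degree and one commodity, average regret can be bounded independently of the game. In acyclic networks the same is true of the regret of every player, provided that routes may be recombined as demand grows. A second OD pair can make every individual guarantee impossible.

The first open problem is the order of the individual factor on acyclic networks with one OD pair, which lies between $p/\ln p$ and $p$. The estimate (4.5) holds only after summing over all resources, while splicing needs enough new traffic on each edge. We therefore do not know whether the two arguments can be combined.

A second problem is to find the exact constants for affine costs, where our upper bounds are $12$ and $2$. A third is to characterize the networks with several OD pairs that have an $\alpha$-MES, for some finite $\alpha$, under every choice of polynomial costs.

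## Appendix A. Supplementary proofs

*Proof of Lemma 5.* By Brouwer's theorem, the continuous map

$$g\mapsto\big(\min\{K,\max\{0,g_s-F_s(g)\}\}\big)_{s\in\mathcal S}$$

has a fixed point $g$ in $[0,K]^{\mathcal S}$. We cannot have $g_s=K$, since then $F_s(g)>0$ and the map would decrease this coordinate. If $0<g_s<K$, then $F_s(g)=0$. If $g_s=0$, then $F_s(g)\ge0$. ∎

*Proof of Lemma 6.* The selections $x^\varepsilon$ vanish at $0$ and are uniformly Lipschitz. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $\varepsilon_n\to0$. The limit $x$ is nondecreasing.

Fix $\mu$, and let $f^n$ be an $\alpha_{\varepsilon_n}$-equilibrium of $\mathcal G^{\varepsilon_n}$ that induces $x^{\varepsilon_n}(\mu)$. A subsequence converges to a feasible flow $f$ that induces $x(\mu)$. If $f_s>0$, then $f^n_s>0$ eventually along this subsequence. The perturbed costs converge locally uniformly, so $c_s(x(\mu))\le\alpha\lambda(x(\mu))$. The inequality defining an average equilibrium passes to the limit in the same way. ∎

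## Appendix B. List of symbols

| Symbol | Meaning |
|---|---|
| $c_r$, $c_s$ | cost of a resource, of a strategy |
| $a_r$, $b_r$ | parts of $c_r$ of high and low degree |
| $f$, $g$ | flows |
| $x$, $y$, $z$ | load vectors |
| $k$ | number of commodities |
| $p$ | bound on the degree or the elasticity |
| $\mathsf{SC}(x)$ | total cost at the loads $x$ |
| $\alpha$ | approximation factor |
| $\theta_j$ | target cost level of stage $j$ |
| $\lambda^h(x)$ | cost of a best response for commodity $h$ |
| $\mu^h$, $\mu_j$ | demand of commodity $h$, total demand after stage $j$ |
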